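\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\mR{\mathbb R}
\def\mE{\mathbb E}
\def\mP{\mathbb P}
\def\e{\mathrm e}
\def\dif{\mathrm d}
\def\1{\mathbf 1}
\def\eps{\varepsilon}

\begin{document}

\title[Zero-Order Optimization to a Gaussian Quantile]
{The Optimal Exponent of Zero-Order Optimization to a Gaussian Quantile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be a $1$-Lipschitz function on $\mR^d$ whose $p$-quantile under the standard Gaussian measure lies at least $D$ below its mean. Let $q=\sqrt{2\log(1/p)}\geq2$ and $0<r\leq D\leq q$. We prove that finding a point whose value exceeds this quantile by at most $r$ takes
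\[
\exp\Big(\tfrac12\big(\sqrt{q^2-D^2+r^2}-r\big)^2\Big)
\]
evaluations in the worst case, up to factors polynomial in $q$ and $1/r$. The upper bound holds in every dimension, and the lower bound holds for all randomized adaptive algorithms when $d\geq q^4$. The algorithm uses two batches of evaluations. It also covers discontinuous objectives that satisfy a one-sided growth bound of order at most two. Its analysis rests on an isoperimetric-type inequality for a Brownian motion shifted by the smoothed gradients collected along its own path. A discrete version determines, up to polynomial factors, the cost of exactly minimizing a Lipschitz function on $\{-1,1\}^d$ whose minimum lies a prescribed distance below its mean.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in engineering, statistics and machine learning ask for a small value of a function that can be evaluated, but whose derivatives are unavailable or misleading. In high dimension the global minimum of such a function is out of reach, because a narrow well can be hidden anywhere. A relative goal remains meaningful: one fixes a search distribution and asks for a point that competes with its best fraction $p$, where $p$ may be extremely small.

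To be precise, let $\gamma$ be the standard Gaussian measure on $\mR^d$ and let $U:\mR^d\to\mR$ be a Borel function. Given a tolerance $\eps>0$, the problem is to find $x$ with
\begin{equation}\label{goal}
U(x)\leq E_p+\eps,\qquad E_p:=\inf\{E:\gamma(U\leq E)\geq p\}.
\end{equation}
Any other Gaussian search window reduces to $\gamma$ by an affine change of variable.

The earlier work related to this problem falls into five groups:
\begin{itemize}
\item \textbf{Pure random search.} The best of $N$ independent samples solves \eqref{goal} once $N$ is of order $1/\gamma(U\leq E_p+\eps)$. An estimate of this kind is the starting point of Zhang \cite[Lemma 2.1]{Zh}.

\item \textbf{Lipschitz global optimization.} Instance-dependent bounds for locating and certifying the global optimum are known up to factors exponential in $d$ \cite{BCG}; see also \cite{Zhao}.

\item \textbf{Gibbs sampling.} Zhang \cite{Zh} draws the samples from a low-temperature Gibbs measure, by means of an SDE whose drift is estimated with Gaussian particles. His analysis allows irregular objectives with power growth, but the error bound for the sampler is exponential in $d$ \cite[Theorem 3.2]{Zh}. The dimension-free cost of sampling an $L$-Lipschitz exponential tilt of $\gamma$ was recently shown to have exponential order $\e^{L^2/8}$ \cite{Tilt}.

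\item \textbf{Gaussian smoothing.} The gradient of a Gaussian convolution of $U$ can be estimated from values \cite{NS}. Global convergence of descent along smoothed gradients is studied, under assumptions on the landscape, in \cite{LXD,YPSQ}.

\item \textbf{Algorithmic uses of concentration.} The algorithms of \cite{EMM} move a random point into a set of measure $p$ by few changes, at a cost polynomial in $1/p$. On the discrete cube, Le Gall and Tamaki \cite{LT} beat exhaustive search by sampling a near-optimal level set, which is thin by concentration, and then searching locally.
\end{itemize}

The question raised by \cite{Zh} is how much a sampling scheme can gain over pure random search when the dimension is large and the objective is rough. This paper determines the worst-case answer for \eqref{goal}. Under the hypotheses stated below, our method has three properties:
\begin{enumerate}[label=(\roman*)]
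\item \textbf{No dependence on the dimension:} the number of evaluations does not involve $d$, and they are made in two parallel batches.
\item \textbf{No continuity:} only an upper bound on the growth of $U$ away from the target set is needed.
\item \textbf{Optimality:} in high dimension, no adaptive algorithm has a smaller exponent.
\end{enumerate}

\subsection{Heuristic Picture}
Write $p=\e^{-q^2/2}$. Suppose that $U$ is $1$-Lipschitz, that its mean is $E_p+D$, and that the tolerance is $r$. Imagine the target set at distance $q$ from the origin, with a component $a_1$ along a direction that the values of $U$ reveal and a component $a_2$ along a direction that they hide. Thus $a_1^2+a_2^2=q^2$.

To keep the second direction hidden, $U$ must behave as if every point missed the target by $r$ in that direction. Its mean is then about $E_p+\sqrt{a_1^2+r^2}$, which forces $a_1^2=D^2-r^2$. The revealed displacement is free, while the remaining displacement $a_2-r$ has to occur by chance. This suggests the cost $\e^{a^2/2}$, where
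\begin{equation}\label{defa}
a:=\sqrt{q^2-D^2+r^2}-r,\qquad\text{that is,}\qquad a^2+2ar=q^2-D^2.
\end{equation}
This picture leads to the lower bound. The main task is to attain the same cost for an arbitrary objective, which need not have any low-dimensional structure.

\subsection{Sampling via a Shifted Brownian Motion}
Let $W$ be a standard Brownian motion in $\mR^d$, and let $P_th(x):=\mE h(x+W_t)$. For a bounded Borel function $h$, which plays the role of a reward, define
\begin{equation}\label{defX}
u_t:=\nabla P_{1-t}h(W_t),\qquad X:=W_1+\int_0^1u_t\,\dif t.
\end{equation}
As in \cite{Zh}, the drift is a Gaussian average over a shrinking window. There are two differences. The drift is linear in $h$, so it involves no exponential weights. It is also evaluated along the \emph{unshifted} path.

Put $\gamma(h):=\int h\,\dif\gamma$, and
\[
Qh(y):=\inf_x\big\{h(x)+\tfrac12|x-y|^2\big\},\qquad \rho_A(x):=\operatorname{dist}(x,A).
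\]
Let $\Psi(t)$ be the probability that a standard normal variable exceeds $t$.

\begin{theorem}\label{Th1}
Let $h$ be a bounded Borel function and let $X$ be given by \eqref{defX}.
\begin{enumerate}[label=\rm(\roman*)]
\item For every Borel set $B$, we have $\mP(X\in B)\geq\int_B\e^{Qh-\gamma(h)}\dif\gamma$.
\item Let $A$ be a closed set with $\gamma(A)>0$, and suppose that for some $c\in\mR$,
\begin{equation}\label{cond}
h(x)-\gamma(h)\geq c-\tfrac12\rho_A(x)^2,\qquad x\in\mR^d.
\end{equation}
Then, for any $a>0$ and $r\geq0$ with $\frac12a^2+ar\geq\log\frac1{\gamma(A)}-c$,
\[
\mP\big(\rho_A(X)\leq r\big)\geq\Psi(a).
\]
\end{enumerate}
\end{theorem}

For $B=\mR^d$, part (i) is the inequality $\gamma(\e^{Qh})\leq\e^{\gamma(h)}$ of Bobkov and G\"otze \cite{BG}, which is dual to Talagrand's transport inequality \cite{Ta}. Its proof is a short Girsanov computation, close to the stochastic proofs of Gaussian inequalities in \cite{CIS,DGW,Le}. Part (ii) is the main new estimate. It uses F\"ollmer's drift \cite{Fo} and a convex combination of drifts, an idea that goes back to Borell \cite{Bo}.

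\subsection{Optimal Complexity}
Fix $m\in(0,2]$ and parameters
\begin{equation}\label{par}
p=\e^{-q^2/2},\qquad q\geq2,\qquad 0<r\leq D\leq q.
\end{equation}
We consider Borel functions $U:\mR^d\to\mR$ and levels $E\in\mR$ for which there is a closed set $A$ with
\begin{equation}\label{H}
\gamma(A)\geq p,\qquad U\leq E+\rho_A^m,\qquad \gamma(U)\geq E+D^m.
\end{equation}
The middle condition is the upper half of the growth condition in \cite[Corollary 2.9]{Zh}, with a set in place of the minimizer and the constant normalized to one. If $m\leq1$ and $|U(x)-U(y)|\leq|x-y|^m$, then the first two conditions hold automatically with $E=E_p$ and $A=\{U\leq E_p\}$.

An algorithm may be randomized and adaptive. It knows $m,p,D,r$, but neither $E$ nor $A$, and it returns one of the points that it has evaluated. Let $\mathsf N_d$ be the least number of evaluations with which some algorithm returns a point satisfying
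\[
U(x)\leq E+r^m
\]
with probability at least $2/3$, for every pair $(U,E)$ obeying \eqref{H}.

\begin{theorem}\label{Th2}
Let $m\in(0,2]$, assume \eqref{par}, and define $a$ by \eqref{defa}. There are constants $c_m,C_m>0$, depending only on $m$, such that
\begin{align}
\mathsf N_d&\leq C_m\,q^9(q+r^{-1})^2\,\e^{a^2/2}&&\text{for all }d\geq1,\label{up}\\
\mathsf N_d&\geq c_m\,q^{-4}\,\e^{a^2/2}&&\text{for all }d\geq q^4.\label{low}
\end{align}
The bound \eqref{up} is attained with two batches of evaluations. For $m\leq1$, the bound \eqref{low} already holds for functions with $|U(x)-U(y)|\leq|x-y|^m$ and $E=E_p=\min U=0$.
\end{theorem}

\noindent\textbf{Example.} Take $m=1$, $D=0.9q$ and $r=0.3q$, and let $p\to0$. Pure random search needs $p^{-0.49+o(1)}$ evaluations, already for $U(x)=x_1$. The optimal cost is $p^{-0.0525\ldots+o(1)}$. If instead $q^2-D^2=O(\log q)$ and $r\geq1/q$, the cost is polynomial in $\log(1/p)$.

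\medskip
At the very low temperatures used in \cite{Zh}, an algorithm sees essentially only the order of the values. Our method has a version that uses nothing else. Its hypothesis concerns the level sets alone.

\begin{theorem}\label{Th3}
Assume \eqref{par} and define $a$ by \eqref{defa}. Let $U$ be a Borel function. Suppose that there are a closed set $A$ and a level $E'$, both unknown, with
\begin{equation}\label{Hrank}
\gamma(A)\geq p,\qquad \{\rho_A<D\}\subset\{U\leq E'\},\qquad\gamma(U\leq E')\leq q^{-2}.
\end{equation}
Then $Cq^9(q+r^{-1})^2\e^{a^2/2}$ comparisons of values suffice to find, with probability at least $2/3$, a point $x$ with $U(x)\leq\sup_{\{\rho_A\leq r\}}U$. For $d\geq q^4$, every algorithm for this task needs at least $\exp(a^2/2-Cq\sqrt{\log q})$ evaluations in the worst case. Here $C$ is an absolute constant.
\end{theorem}

\subsection{Organization and Notations}
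The paper proceeds as follows:
\begin{itemize}
\item Section \ref{S2} proves Theorem \ref{Th1}.
\item Section \ref{S3} simulates \eqref{defX} with a number of evaluations independent of $d$.
\item Section \ref{S4} gives the algorithm and proves the upper bounds.
\item Section \ref{S5} proves the lower bounds.
\item Section \ref{S6} treats the discrete cube, and Section \ref{S7} discusses the scope of the results.
\end{itemize}

We use the bounds $c\,\e^{-t^2/2}/(1+t)\leq\Psi(t)\leq\frac12\e^{-t^2/2}$ for $t\geq0$, where $c>0$ is absolute, and the following standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item If $\gamma(A)\geq\e^{-q^2/2}$, then $\gamma(\rho_A>q+t)\leq\Psi(t)$ for $t\geq0$. This follows from Gaussian isoperimetry \cite{Led}.
\item If $g$ is $1$-Lipschitz, then $\operatorname{Var}_\gamma g\leq1$ and $\gamma(g\leq\gamma(g)-t)\leq\e^{-t^2/2}$ for $t\geq0$ \cite{Led}.
\item If $\nu$ is a probability measure with $\nu\leq K\gamma$, there is a coupling of $\zeta\sim\nu$ and $G\sim\gamma$ with $\mE|\zeta-G|^2\leq2\log K$ \cite{Ta}.
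\item If $v$ is uniform on the unit sphere of $\mR^k$ and $|y|\leq R$, then $\mP(\langle v,y\rangle\geq t)\leq\e^{-kt^2/(2R^2)}$ for $t\geq0$ \cite[Lemma 2.2]{Ba}.
\end{enumerate}
By (G3), $\gamma(A)\geq p$ implies $\gamma(\rho_A^2)\leq q^2$. Hence the condition $D\leq q$ is already forced by \eqref{H}.

\section{Hitting probability estimates for the shifted Brownian motion}\label{S2}

Let $|h|\leq H$ and $\xi\sim\gamma$. Differentiating the heat kernel gives
\begin{equation}\label{grad}
\nabla P_{\tau^2}h(x)=\tau^{-1}\mE[\xi\,h(x+\tau\xi)],\qquad |u_t|\leq H/\sqrt{1-t}.
\end{equation}
In particular, the integral in \eqref{defX} converges absolutely. Adding a constant to $h$ changes neither $X$ nor Theorem \ref{Th1}, so we assume $\gamma(h)=0$ in this section. By It\^o's formula,
\begin{equation}\label{mart}
P_{1-t}h(W_t)=\int_0^t\langle u_\tau,\dif W_\tau\rangle,\qquad t<1.
\end{equation}
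This bounded martingale converges almost surely to $h(W_1)$ as $t\uparrow1$, and $\int_0^1|u_t|^2\dif t<\infty$ almost surely.

\begin{proof}[Proof of Theorem \ref{Th1}(i)]
By \eqref{mart}, the local martingale
\[
\mathcal E_t:=\exp\Big(-\int_0^t\langle u_\tau,\dif W_\tau\rangle-\frac12\int_0^t|u_\tau|^2\dif\tau\Big)
\]
is bounded, so it is a martingale on $[0,1]$. By Girsanov's theorem, $X$ has law $\gamma$ under $\mathcal E_1\mP$. The Cauchy--Schwarz inequality gives
\[
-\log\mathcal E_1\geq h(W_1)+\tfrac12|X-W_1|^2\geq Qh(X).
\]
Therefore $\int_B\e^{Qh}\dif\gamma=\mE\big[\mathcal E_1\e^{Qh(X)}\1_B(X)\big]\leq\mP(X\in B)$.
\end{proof}

For part (ii) we run a second process, with the same noise, that is partly steered toward $A$. It appears only in the proof.

\begin{proof}[Proof of Theorem \ref{Th1}(ii)]
Put
\[
\delta:=\log\frac1{\gamma(A)}-c,\qquad R:=a+r,\qquad s:=a/R\in(0,1].
\]
Take $\kappa\in(0,1)$ so small that $\log\kappa+\|h\|_\infty\leq-c$, and set
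\[
f:=\max(\1_A,\kappa),\qquad F(t,y):=\log P_{1-t}f(y).
\]

\emph{Step 1: the steered process.} Let $Y$ solve
\[
\dif Y_t=\dif W_t+b_t\dif t,\qquad Y_0=0,\qquad b_t:=su_t+(1-s)v_t,\qquad v_t:=\nabla F(t,Y_t).
\]
Since $\kappa\leq f\leq1$, the field $\nabla F(t,\cdot)$ is bounded and Lipschitz, uniformly for $t$ in compact subsets of $[0,1)$. So there is a unique strong solution on $[0,1)$. By \eqref{grad}, $|b_t|\leq(\|h\|_\infty+\kappa^{-1})/\sqrt{1-t}$, and hence $Y_1:=\lim_{t\uparrow1}Y_t$ exists.

Write $z_t:=v_t-u_t$ and $T_t:=\int_0^t|z_\tau|^2\dif\tau$. Since $b_t-u_t=(1-s)z_t$, we have
\begin{equation}\label{close}
|Y_1-X|\leq(1-s)\sqrt{T_1}\qquad\text{whenever }T_1<\infty.
\end{equation}

\emph{Step 2: a one-dimensional process.} For $t<1$, define
\[
\Lambda_t:=F(t,Y_t)-P_{1-t}h(W_t)-\frac12\int_0^t|b_\tau|^2\dif\tau.
\]
Then $\Lambda_0=\log\gamma(f)\geq\log\gamma(A)$. Because $\partial_tF+\frac12\Delta F=-\frac12|\nabla F|^2$, It\^o's formula gives
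\[
\dif\Lambda_t=\langle z_t,\dif W_t\rangle+\Big(\langle v_t,b_t\rangle-\frac12|v_t|^2-\frac12|b_t|^2\Big)\dif t
=\langle z_t,\dif W_t\rangle-\frac{s^2}2|z_t|^2\dif t,
\]
where we used $v_t-b_t=sz_t$. By the Dambis--Dubins--Schwarz theorem \cite[Theorem V.1.7]{RY}, an extension of the probability space carries a standard real Brownian motion $(\beta_\tau)_{\tau\geq0}$ such that
\begin{equation}\label{dds}
\Lambda_t-\Lambda_0=\beta_{T_t}-\frac{s^2}2T_t,\qquad t<1.
\end{equation}

\emph{Step 3: a ceiling for $\Lambda$.} On the event $\{Y_1\in A\}$, condition \eqref{cond} gives
\[
h(W_1)\geq c-\tfrac12|W_1-Y_1|^2\geq c-\frac12\int_0^1|b_t|^2\dif t.
\]
Since $F\leq0$, it follows that $\limsup_{t\uparrow1}\Lambda_t\leq-c$ on this event. On $\{Y_1\notin A\}$ we have $F(t,Y_t)\to\log\kappa$, because $A$ is closed. Hence
\begin{equation}\label{miss}
\limsup_{t\uparrow1}\Lambda_t\leq\log\kappa+\|h\|_\infty\leq-c\qquad\text{on }\{Y_1\notin A\}.
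\end{equation}
By Step 2, $\e^{s^2\Lambda_t}$ is a local martingale. It is bounded, since $\Lambda_t\leq\|h\|_\infty$. It is therefore the conditional expectation of its limit, which is at most $\e^{-s^2c}$. By continuity, almost surely $\Lambda_t\leq-c$ for all $t<1$, and so
\begin{equation}\label{ceil}
\Lambda_t-\Lambda_0\leq\delta\qquad\text{for all }t<1.
\end{equation}

\emph{Step 4: conclusion.} Consider the event $\Gamma:=\{\beta_{R^2}-a^2/2>\delta\}$. By assumption, $\delta+a^2/2\leq a^2+ar=aR$, so $\mP(\Gamma)\geq\Psi(a)$.

On $\Gamma$ we have $T_1\leq R^2$ almost surely. Otherwise $T_t=R^2$ for some $t<1$, and since $sR=a$, the identity \eqref{dds} would contradict \eqref{ceil}. Thus, by \eqref{close},
\[
\rho_A(X)\leq(1-s)R=r\qquad\text{on }\Gamma\cap\{Y_1\in A\}.
\]
On $\Gamma\cap\{Y_1\notin A\}$, the relations \eqref{dds} and \eqref{miss} imply
\[
\min_{\tau\leq R^2}\beta_\tau\leq\log\kappa+\|h\|_\infty-\log\gamma(A)+a^2/2.
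\]
For every $\kappa$ the process $\beta$ is a standard Brownian motion, so the probability of this last event tends to zero as $\kappa\downarrow0$. The law of $X$ does not depend on $\kappa$, and the claim follows.
\end{proof}

\begin{remark}
Let $U$ be bounded and $1$-Lipschitz, and take $h=-\theta U$ with $\theta>0$. Then $Qh\geq-\theta U-\theta^2/2$. By part (i), the law of $X$ dominates
\[
\e^{-\theta(U-\gamma(U))-\theta^2/2}\,\gamma,
\]
which is a multiple of the Gibbs measure. For optimization such a lower bound suffices, because the unwanted samples are discarded when the best one is selected.
\end{remark}

\section{Dimension-free Monte Carlo approximation}\label{S3}

Replacing the expectation in \eqref{grad} by an average of $n$ samples creates an error whose length can be of order $\sqrt{d/n}$. This error is, however, close to an isotropic Gaussian vector. We therefore stop the Brownian motion slightly early and let the Monte Carlo error supply its last increment.

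\begin{algorithm}[H]
\caption{One Shifted Sample}\label{A1}
\begin{algorithmic}[1]
\State \textbf{Input:} a function $h$ with $|h|\leq H$, where $H>0$, and an integer $n>4H^2$.
\State \textbf{Initialize:} $\sigma\gets2H/\sqrt n$, and let $W$ be a Brownian motion on $[0,1-\sigma^2]$.
\For{$i=1,\dots,n$, independently given $W$,}
\State Draw $\tau_i$ uniformly from $[0,1]$, and draw $\xi_i\sim\gamma$.
\State If $\tau_i\geq\sigma$, draw a sign $\eps_i=\pm1$ with mean $h(W_{1-\tau_i^2}+\tau_i\xi_i)/H$.
\State If $\tau_i<\sigma$, draw a sign $\eps_i=\pm1$ with mean $0$.
\EndFor
\State \textbf{Output:} $\widehat X:=W_{1-\sigma^2}+\frac{2H}n\sum_{i=1}^n\eps_i\xi_i$.
\end{algorithmic}
\end{algorithm}

The algorithm needs $W$ at no more than $n+1$ times. It evaluates $h$ at no more than $n$ points, whose locations do not depend on $h$.

\begin{theorem}\label{Th4}
Under the assumptions of Theorem \ref{Th1}{\rm(ii)}, the output of Algorithm \ref{A1} satisfies
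\[
\mP\big(\rho_A(\widehat X)\leq r+(2H+a+7)\sigma\big)\geq\Psi(a)/4.
\]
\end{theorem}

\begin{proof}
Put $t_*:=1-\sigma^2$, and
\[
Z:=W_{t_*}+\int_0^{t_*}u_t\dif t,\qquad\psi(z):=\mE\rho_A(z+\sigma\xi).
\]
By \eqref{grad}, $X$ is within distance $2H\sigma$ of $Z+W_1-W_{t_*}$. Apply (G2) to the increment $W_1-W_{t_*}$, which is independent of $Z$. This gives $\rho_A(X)\geq\psi(Z)-(2H+a+3)\sigma$ outside an event of probability at most
\[
\e^{-(a+3)^2/2}\leq\e^{-4}\e^{-(a+1)^2/2}\leq\Psi(a)/2.
\]
Here we used $\Psi(a)\geq(2\pi)^{-1/2}\e^{-(a+1)^2/2}$. Theorem \ref{Th1}(ii) now yields
\begin{equation}\label{psi}
\mP\big(\psi(Z)\leq r+(2H+a+3)\sigma\big)\geq\Psi(a)/2.
\end{equation}

Next we fix the path $(W_t)_{t\leq t_*}$ and work conditionally on it. The vectors $\zeta_i:=\eps_i\xi_i$ are i.i.d. By \eqref{grad} and the substitution $t=1-\tau^2$,
\[
2H\,\mE\zeta_1=\int_\sigma^12\tau\,u_{1-\tau^2}\,\dif\tau=\int_0^{t_*}u_t\dif t.
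\]
Since $\zeta_i=\pm\xi_i$, the law of $\zeta_i$ is at most $2\gamma$. By (G3), we can form i.i.d.\ pairs $(\zeta_i,G_i)$ with $G_i\sim\gamma$ and $\mE|\zeta_i-G_i|^2\leq2\log2$. With $G:=n^{-1/2}\sum_iG_i\sim\gamma$, we obtain
\[
\widehat X=Z+\sigma G+\mathcal R,\qquad \mathcal R:=\frac{2H}n\sum_{i=1}^n(\zeta_i-G_i-\mE\zeta_i).
\]
The summands of $\mathcal R$ are independent and centered, so $\mE|\mathcal R|^2\leq2\sigma^2\log2$. Together with the variance bound in (G2), this gives
\[
\|\rho_A(\widehat X)-\psi(Z)\|_{L^2}\leq\big(1+\sqrt{2\log2}\big)\sigma\leq2.2\,\sigma.
\]
By Chebyshev's inequality, $\rho_A(\widehat X)\leq\psi(Z)+4\sigma$ with conditional probability at least $1/2$. Combining this with \eqref{psi} proves the theorem.
\end{proof}

\section{Two-batch zero-order optimization algorithm}\label{S4}

In this section and the next, the parameters satisfy \eqref{par} and $a$ is given by \eqref{defa}. Note that $0\leq a\leq q$.

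\begin{lemma}\label{Le1}
Let $A$ be closed with $\gamma(A)\geq p$. Suppose that $|h|\leq H=Kq^2$ and
\begin{equation}\label{good}
h-\gamma(h)\geq\tfrac12(D^2-\rho_A^2)-4.
\end{equation}
There are a constant $C_K$, depending only on $K$, and an absolute constant $c_0>0$ such that Algorithm \ref{A1} with $n=\lceil C_Kq^8(q+r^{-1})^2\rceil$ satisfies
\[
\mP\big(\rho_A(\widehat X)\leq r\big)\geq c_0\,q^{-1}\e^{-a^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\eta:=(q+r^{-1})^{-1}$, $r':=r-\eta\geq0$ and $a':=\sqrt{a^2+10}$. Since $a\eta\leq1$,
\[
\tfrac12a'^2+a'r'\geq\tfrac12a^2+ar+4=\tfrac12q^2-\big(\tfrac12D^2-4\big).
\]
So Theorem \ref{Th4} applies to $(a',r')$ with $c=D^2/2-4$. Its error term is
\[
(2H+a'+7)\sigma\leq(2Kq^2+q+11)\,2Kq^2/\sqrt n.
\]
This is at most $\eta$ when $C_K$ is large, and then also $\sigma<1$. Hence $\mP(\rho_A(\widehat X)\leq r)\geq\Psi(a')/4$, which gives the claim.
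\end{proof}

\subsection{Reward Strategies}
We give two ways of building $h$ from $U$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Clipped values.} Draw one pilot point $G_0\sim\gamma$ and put $U_\circ:=U(G_0)$. With $\lambda:=D^{2-m}/m$ and $M:=(3q)^m$, set
\[
h:=\lambda\max\{-M,\min\{M,U_\circ-U\}\},\qquad H:=9q^2/m\geq\lambda M.
\]
\item \emph{Comparisons.} Draw $k:=\lfloor q^2/2\rfloor$ independent pilot points from $\gamma$, and let $U_\circ$ be their smallest value. With $H:=q^2/4$, set
\[
h:=H\ \text{ on }\{U<U_\circ\},\qquad h:=-H\ \text{ elsewhere}.
\]
\end{enumerate}
With the second reward, Algorithm \ref{A1} adds the perturbation $\xi_i$ when its trial point beats all the pilot points, and subtracts it otherwise.

\begin{lemma}\label{Le2}
{\rm(i)} Under \eqref{H}, with probability at least $1/2$, either $U(G_0)\leq E$ or the clipped reward satisfies \eqref{good}.

{\rm(ii)} Under \eqref{Hrank}, the comparison reward satisfies \eqref{good} with probability at least $1/4$.
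\end{lemma}

\begin{proof}
(i) By (G1), $\rho_A(G_0)\leq q$ with probability at least $1/2$, and then $U_\circ\leq E+M$. Suppose also that $U_\circ>E$. The function $\widetilde U:=U_\circ-h/\lambda$ is $U$ clipped to $[U_\circ-M,U_\circ+M]$. Since $U_\circ-M\leq E$ and $U_\circ+M\geq E+M$, we have
\[
\widetilde U\leq E+\rho_A^m,\qquad\widetilde U\geq U-(\rho_A^m-M)_+.
\]
Because $m\leq2$, the function $t\mapsto t^2/2-\lambda t^m$ is nonincreasing on $[0,D]$ and nondecreasing on $[D,\infty)$. Hence, for $t\geq0$,
\[
\lambda(D^m-t^m)\geq\tfrac12(D^2-t^2),\qquad\lambda(t^m-M)_+\leq\tfrac12(t^2-9q^2)_+.
\]
By the second inequality and (G1),
\[
\lambda\,\gamma\big((\rho_A^m-M)_+\big)\leq\int_{2q}^\infty(q+t)\Psi(t)\,\dif t\leq\int_{2q}^\infty t\,\e^{-t^2/2}\dif t\leq1.
\]
Therefore
\[
h-\gamma(h)=\lambda\big(\gamma(\widetilde U)-\widetilde U\big)\geq\lambda(D^m-\rho_A^m)-1\geq\tfrac12(D^2-\rho_A^2)-1.
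\]

(ii) With probability at least $1-kq^{-2}\geq1/2$, no pilot point lies in $\{U\leq E'\}$. In that case $\{\rho_A<D\}\subset\{U<U_\circ\}$. By exchangeability, $\mE\,\gamma(U<U_\circ)\leq1/(k+1)\leq2q^{-2}$. So $\gamma(U<U_\circ)\leq8q^{-2}$ with probability at least $3/4$. When both events occur,
\[
h-\gamma(h)=\tfrac12q^2\big(\1_{\{U<U_\circ\}}-\gamma(U<U_\circ)\big)\geq\tfrac12q^2\1_{\{\rho_A<D\}}-4.
\]
This implies \eqref{good}, because $D\leq q$.
\end{proof}

\subsection{Pseudocode and Complexity}
The full method repeats the construction independently and keeps the best point.

\begin{algorithm}[H]
\caption{Optimization by Shifted Sampling}\label{A2}
\begin{algorithmic}[1]
\State \textbf{Input:} the objective $U$, the parameters \eqref{par}, and a reward strategy.
\State \textbf{Initialize:} $n$ and $c_0$ as in Lemma \ref{Le1}, and $N\gets\lceil8c_0^{-1}q\,\e^{a^2/2}\rceil$.
\For{$j=1,\dots,N$, independently and in parallel,}
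\State Draw fresh pilot points and form the reward $h_j$.
\State Run Algorithm \ref{A1} with $h_j$ to obtain $\widehat X_j$.
\EndFor
\State \textbf{Output:} a point of smallest value among the pilot points and $\widehat X_1,\dots,\widehat X_N$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bounds in Theorems \ref{Th2} and \ref{Th3}]
In both theorems, every point with $\rho_A\leq r$ is acceptable, and so is every point whose value does not exceed that of an acceptable point. By Lemmas \ref{Le1} and \ref{Le2}, each repetition produces an acceptable point with probability at least $\frac14c_0q^{-1}\e^{-a^2/2}$. So Algorithm \ref{A2} fails with probability at most $\e^{-2}<1/3$.

It uses at most $N(n+q^2+2)$ evaluations, or that many comparisons with the second strategy. This gives the stated bounds. The pilot points and the trial points of Algorithm \ref{A1} do not depend on $U$, and they form the first batch. The points $\widehat X_j$ form the second.
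\end{proof}

\section{Lower bounds for adaptive algorithms}\label{S5}

We now make the heuristic picture rigorous. Hiding a spherical cap is a standard device; see, for instance, \cite{ZS}. Here the cap is combined with a visible slope, which supplies the required mean.

\begin{lemma}\label{Le3}
If $V\geq0$ is $1$-Lipschitz and $m\in(0,2]$, then $\gamma(V^m)^{2/m}\geq\gamma(V^2)-2/m$.
\end{lemma}

\begin{proof}
Let $S:=\gamma(V^2)$. We may assume $S\geq1$. By (G2), $\gamma(V)^2\geq S-1$, which settles the case $m\geq1$. For $m<1$, H\"older's inequality gives $\gamma(V)^{2-m}\leq\gamma(V^m)S^{1-m}$. Hence
\[
\frac{\gamma(V^m)^{2/m}}S\geq\Big(\frac{\gamma(V)^2}S\Big)^{(2-m)/m}\geq\Big(1-\frac1S\Big)^{2/m}\geq1-\frac2{mS}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{low}]
Put
\[
\ell:=4\log q+11+2/m,\qquad\pi_0:=\e^{(\ell+5-a^2)/2}=\e^{8+1/m}q^2\e^{-a^2/2}.
\]
If $\pi_0>q^{-2}$, then $q^{-4}\e^{a^2/2}<\e^{8+1/m}$, and \eqref{low} follows from $\mathsf N_d\geq1$. We therefore assume $\pi_0\leq q^{-2}$. In particular, $a^2\geq\ell+5$.

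\emph{Step 1: the objectives.} Define $a_1,a_2>0$ by
\[
a_1^2:=D^2-r^2+1+2/m,\qquad a_2^2:=(a+r)^2-\ell.
\]
Then $a_1^2+a_2^2=q^2-4\log q-10$, so $a_1,a_2\leq q$. Moreover $a_2>r$, and
\begin{equation}\label{a2}
a^2-(a_2-r)^2=(a+r-a_2)(a+a_2-r)\leq(a+r)^2-a_2^2=\ell.
\end{equation}
Write $x=(t,y)\in\mR\times\mR^{d-1}$. Let $\Pi$ be the projection of $\mR^{d-1}$ onto the centered ball of radius $R$, where $R^2:=d-1+(q+1)^2$. With $r_1:=r+1/q$, define for each unit vector $v\in\mR^{d-1}$
\[
g_v(y):=\min\big\{r_1,(a_2-\langle v,\Pi y\rangle)_+\big\},\qquad
V_v(x):=\sqrt{(a_1-t)_+^2+g_v(y)^2},
\]
and $U_v:=V_v^m$. Let $U_\emptyset$ be the function obtained by replacing $g_v$ with the constant $r_1$.

The function $V_v$ is $1$-Lipschitz. Thus $U_v\leq\rho_A^m$ for $A:=\{V_v=0\}$. For $m\leq1$ we also have $|U_v(x)-U_v(x')|\leq|x-x'|^m$.

\emph{Step 2: a fixed point rarely reveals $v$.} Let $v$ be uniform on the unit sphere. By \eqref{a2}, $0<a_2-r_1\leq q$ and $(a_2-r_1)^2\geq a^2-\ell-2$. Since $d\geq q^4$ and $q\geq2$, we have $q^2(q+1)^2/(d-1)\leq3$. Hence
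\[
\frac{d-1}{R^2}(a_2-r_1)^2\geq(a_2-r_1)^2-3\geq a^2-\ell-5.
\]
By (G4), for every fixed $y$,
\begin{equation}\label{hide}
\mP_v\big(g_v(y)\neq r_1\big)\leq\mP_v\big(\langle v,\Pi y\rangle\geq a_2-r_1\big)\leq\pi_0.
\end{equation}

\emph{Step 3: verification of \eqref{H} with $E=0$.} For $0\leq b\leq q$, a standard normal variable lies in $[b,b+1/q]$ with probability at least $\e^{-b^2/2}/(8q)$. The set $A$ contains all points with
\[
t\geq a_1,\qquad\langle v,y\rangle\in[a_2,a_2+1/q],\qquad|y-\langle v,y\rangle v|^2\leq d-1,
\]
because $\Pi y=y$ there. These three events are independent under $\gamma$. The last has probability at least $1/2$, since the median of a chi-square variable is below its mean. Consequently,
\[
\gamma(A)\geq\frac{\e^{-(a_1^2+a_2^2)/2}}{128q^2}=\frac{\e^5}{128}\,p\geq p.
\]
In particular, $E_p=\min U_v=0$.

By rotation invariance, $\gamma(g_v\neq r_1)$ does not depend on $v$. It is thus at most $\pi_0$, by \eqref{hide} and Fubini's theorem. Using Jensen's inequality in the variable $t$ and $r^2\pi_0\leq1$, we get
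\[
\gamma(V_v^2)\geq a_1^2+r^2(1-\pi_0)\geq D^2+2/m.
\]
Lemma \ref{Le3} gives $\gamma(U_v)\geq D^m$.

\emph{Step 4: conclusion.} Consider an algorithm with $n$ evaluations. Fix its random seed and run it on $U_\emptyset$. The evaluated points do not depend on $v$. By \eqref{hide}, with probability at least $1-n\pi_0$ over $v$, all of them satisfy $g_v=r_1$. The run on $U_v$ is then identical, and its output has $U_v\geq r_1^m>r^m$. Averaging over the seed, we find some $v$ for which the success probability is at most $n\pi_0$. Hence $n\geq2/(3\pi_0)$, which implies \eqref{low}.
\end{proof}

\begin{remark}
The functions $U_v$ and $U_\emptyset$ agree near every point with $\langle v,\Pi y\rangle<a_2-r_1$. So \eqref{low} remains true if each evaluation also returns all derivatives that exist at the point.
\end{remark}

\begin{proof}[Proof of the lower bound in Theorem \ref{Th3}]
Let $\widetilde D:=D+2\sqrt{\log q}$. If $\widetilde D>q$, then $a^2\leq q^2-D^2\leq4q\sqrt{\log q}$, and the bound is trivial.

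Otherwise we apply \eqref{low} with $m=1$ and with $\widetilde D$ in place of $D$. The hard functions are $1$-Lipschitz, vanish on $A$, and have mean at least $\widetilde D$. By (G2), they satisfy \eqref{Hrank} with $E'=D$. They also satisfy $\sup_{\{\rho_A\leq r\}}U\leq r$. So at least $c_1q^{-4}\e^{\tilde a^2/2}$ evaluations are needed, where $\tilde a\geq0$ solves $\tilde a^2+2\tilde ar=q^2-\widetilde D^2$. Since $\tilde a\leq a$, we have $a^2-\tilde a^2\leq\widetilde D^2-D^2\leq4q\sqrt{\log q}$. The bound follows.
\end{proof}

\section{Exact optimization on the discrete cube}\label{S6}

The same principle applies to finite spaces, where it locates the global minimizer itself. Let $U:\{-1,1\}^d\to\mR$ have mean $\overline U$ under the uniform measure. Suppose that flipping the $i$th coordinate changes $U$ by at most a known number $c_i>0$. The following is the analogue of Theorem \ref{Th1}(i).

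\begin{theorem}\label{Th5}
Let $\lambda>0$ and $\ell_i:=\lambda c_i/2$. With $2\sum_i\lceil d^2\ell_i^2\rceil$ evaluations one can generate a random point $X$ such that
\[
\mP(X=x)\geq\frac{\e^{\lambda(\overline U-U(x))}}{\e\,2^d\prod_i\cosh\ell_i}\qquad\text{for every }x\in\{-1,1\}^d.
\]
\end{theorem}

\begin{proof}
Let $h:=\lambda(\overline U-U)$, and let $W$ be uniform on the cube. The Doob martingale of $h(W)$ gives $h(W)=\sum_iu_iW_i$, where
\[
u_i:=\tfrac12\mE_\xi\big[h(W_{<i},1,\xi)-h(W_{<i},-1,\xi)\big]
\]
and $\xi$ is uniform on the remaining coordinates. For $i=1,\dots,d$, estimate $u_i$ by an average $\tilde u_i$ of $\lceil d^2\ell_i^2\rceil$ fresh samples; this does not require $\overline U$. Then $|\tilde u_i|\leq\ell_i$, and $\mE|\tilde u_i-u_i|\leq1/d$ conditionally on the earlier steps.

Now draw $W_i$. If $\tilde u_iW_i<0$, put $X_i:=-W_i$ with probability
\[
\pi_i:=\frac{1-\e^{-2|\tilde u_i|}}{1+\e^{-2\ell_i}}.
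\]
In all other cases put $X_i:=W_i$. As in \eqref{defX}, the later steps use $W_i$ and not $X_i$.

Fix $x$, and condition on the earlier steps and on $\tilde u_i$. The expectation of
\[
\1_{\{X_i=x_i\}}\exp\big(-\tilde u_iW_i-2\ell_i\1_{\{X_i\neq W_i\}}\big)
\]
is $\frac12(1-\pi_i)\e^{|\tilde u_i|}$ if $\tilde u_ix_i<0$, and $\frac12(\e^{-|\tilde u_i|}+\pi_i\e^{|\tilde u_i|-2\ell_i})$ otherwise. Both expressions equal $\cosh(\ell_i-|\tilde u_i|)/(2\cosh\ell_i)$.

Let $J_i$ be the same random variable with $u_i$ in place of $\tilde u_i$ in the exponent. By Jensen's inequality, its expectation given the earlier steps is at least $\e^{-1/d}/(2\cosh\ell_i)$. On the other hand, $h(X)\leq h(W)+\sum_i2\ell_i\1_{\{X_i\neq W_i\}}$. Therefore
\[
\mP(X=x)\,\e^{-h(x)}\geq\mE\prod_iJ_i\geq\e^{-1}\prod_i(2\cosh\ell_i)^{-1}.\qedhere
\]
\end{proof}

\begin{corollary}\label{Cor}
Suppose that $\overline U-\min U\geq\Delta$ for a given $\Delta>0$.
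\begin{enumerate}[label=\rm(\roman*)]
\item A global minimizer can be found with probability at least $2/3$ using
$O\big(d^3\,2^d\exp(-2\Delta^2/\sum_ic_i^2)\big)$ evaluations.
\item Let all $c_i=1$ and $\Delta=d/2-k$, where $1\leq k<d/2$ is an integer. Then the optimal worst-case number of evaluations is $\binom dk$, up to factors polynomial in $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
For both upper bounds we repeat the sampler of Theorem \ref{Th5} and keep the best point.

(i) Take $\lambda=4\Delta/\sum_ic_i^2$ and use $\cosh t\leq\e^{t^2/2}$. The martingale decomposition gives $\Delta\leq\frac12\sum_ic_i$. Hence $\sum_i\ell_i^2\leq d$, and each sample costs $O(d^3)$ evaluations.

(ii) Take $\e^\lambda=(d-k)/k\leq d$. Then
\[
\big(2\cosh(\lambda/2)\big)^d\e^{-\lambda\Delta}=\frac{d^d}{k^k(d-k)^{d-k}}\leq(d+1)\binom dk,
\]
which gives the upper bound.

For the lower bound, let $w(x)$ be the number of coordinates equal to $1$. For each $z$ with $w(z)=k-1$, put $U_z(x):=(w(x)-k)_+-\1_{\{x=z\}}$. This function changes by at most $1$ under a flip. Its unique minimizer is $z$, and its mean exceeds its minimum by at least $d/2-k$. Evaluations away from $z$ do not depend on $z$. So at least $\frac23\binom d{k-1}\geq\frac2{3d}\binom dk$ evaluations are needed.
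\end{proof}

\begin{remark}
Consider an instance of MAX-$k$-CSP normalized as in \cite{LT}, in which the $i$th variable occurs in $n_i\geq1$ constraints. One can take $c_i=2^kn_i$. Let $\Delta=\overline U-\min U$ and $\Xi:=\Delta^2/(4^kd\sum_in_i^2)$. The simplified bound in \cite[Theorem 1.2]{LT} is a running time of $2^{(1-0.7213\,\Xi)d+o(d)}$. When $\Delta$ is given, Corollary \ref{Cor}(i) replaces $0.7213$ by $2/\log2>2.885$. The general exponent in \cite{LT} is the smaller of a concentration term and a local search term. Our bound is the concentration term alone, taken at the optimal level.
\end{remark}

\section{Discussion}\label{S7}

For the classes considered here, the best possible gain over pure random search is attained without Gibbs sampling, annealing or a long adaptive loop. One batch of Gaussian-smoothed gradients and one batch of selection suffice. We close with three comments on the scope of this conclusion.
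\begin{itemize}
\item \textbf{Cost model:} The bounds count evaluations. Each evaluation in Algorithm \ref{A2} comes with arithmetic on vectors of length $d$. The polynomial factors have not been optimized, and we report no numerical experiments.
\item \textbf{Worst case:} The Gaussian theorems compare with a quantile or a prescribed level, and not with the global minimum. They do not exclude much faster methods for objectives with more structure, such as the separable benchmarks of \cite{Zh}.
\item \textbf{An open question:} For Lipschitz $U$, Theorem \ref{Th2} uses two features of its law under $\gamma$, namely the mean and one quantile. We do not know the optimal exponent when the whole law is prescribed.
\end{itemize}

\end{document}
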